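# The Communication Exponent of Approximately Efficient Allocation below the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many bits $N$ agents with unrestricted monotone valuations must exchange to allocate $L$ items within a factor $c<N$ of the maximum surplus. Suppose that $N$ and the bit length of the values are polynomial in $L$, and that $c\le L^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Then the answer is $2^{(2+o(1))L/(\lfloor c\rfloor+1)}$. The earlier lower bound was $2^{\Omega(L/c^2)}$. Our lower bound covers nondeterministic and randomized protocols, and its exponent is attained by a sealed-bid auction with dominant strategies. We also show that independence of the valuations changes the exponent. For independent agents, with $L$ large and $N^2\le L/(4\log L)$, obtaining the share $3/(2N)$ of the expected maximum surplus can require $2^{L/N^2}/L^3$ bits, and never requires more than $2^{O(L\log N/N^2)}$ times a polynomial.

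## 1 Introduction

A bidder in a combinatorial auction of $L$ items has a value for each of $2^L$ bundles, and a practical auction can elicit only a few of these values. It is therefore natural to ask how much communication is saved by giving up some of the surplus. Selling everything as one bundle takes almost no communication and secures a share $1/N$ of the maximum surplus, where $N$ is the number of agents. A share of order $1/\sqrt L$ can be secured with polynomial communication (Lehmann et al. (2002), Blumrosen and Nisan (2005)). This paper concerns the cost of doing better than both.

Nisan and Segal (2002, 2006) proved that exact efficiency takes about $2^L$ bits, and that with two agents so does any approximation factor below 2. For more agents they used a theorem of Nisan (2002): a factor $c<N$ requires $2^{\Omega(L/c^2)}$ bits. To our knowledge this remains the strongest lower bound for general protocols when $c$ grows with $L$; see Roughgarden (2018) for an exposition. On the other side, Qiu and Weinberg (2024) achieve the factor $c$ with $2^{O(L/c)}$ communication, up to polynomial factors. They show that this is optimal among maximal-in-range mechanisms, and Qiu (2026) shows the same for deterministic dominant-strategy mechanisms with individual rationality and no negative transfers. For general protocols, the exponents $L/c^2$ and $L/c$ leave a wide gap.

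Our main result closes this gap, including the leading constant. Let $1\le c<N$ and $\lfloor c\rfloor+1\le \sqrt L\,2^{-(\log L)^{2/3}}$, and let $N$ and the bit length of the values be polynomial in $L$. We prove that the number of bits needed for the factor $c$ is

$$
2^{(2+o(1))\,L/(\lfloor c\rfloor+1)} .
$$

The answer is the same for deterministic, randomized and nondeterministic protocols. For example, with $c=L^{0.49}$ and $N>c$, the lower bound rises from $2^{\Omega(L^{0.02})}$ to $2^{(2-o(1))L^{0.51}}$.

The formula has two consequences. First, with enough agents the communication burden does not fade gradually as $c$ approaches $\sqrt L$. It exceeds $2^{\sqrt L}$ at some $c=L^{1/2-o(1)}$, and is polynomial at $c=O(\sqrt L)$. Second, in the range of the formula, neither incentive constraints nor a restriction to sealed bids affects the leading term of the exponent.

The lower bound uses the reduction of Nisan (2002), which starts from a family of partitions of the items that intersect one another in every possible way. Nisan draws the partitions at random, and this is the source of the exponent $L/c^2$. Gargano, Körner and Vaccaro (1993) proved that for a *fixed* number $q$ of parts there are such families of size $2^{(2-o(1))L/q}$. For fixed $c$, our lower bound therefore follows by combining their theorem with Nisan's reduction. The difficulty is to let $q$ grow with $L$. A quantitative version of their method, developed by Alon and Alweiss (2020) for a related problem, needs length $q^{(3+o(1))\log\log q}$. We give a construction that reaches the optimal rate at length $q^{2+o(1)}$. It retains their idea of examining the first and last places where two words differ, but arranges the items in a high-dimensional grid, which has many extreme directions. The directions are chosen on a sphere, as in Behrend (1946).

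The upper bound combines a grouping argument, similar to that of Qiu and Weinberg (2024), with the representative families used in parameterized algorithms (Monien (1985), Fomin et al. (2016)). These families replace the unspecified constant in the exponent by the optimal one.

Finally, we consider expected surplus. Nisan and Segal (2002) showed that, for some correlated distribution, improving on the share $1/N$ takes communication exponential in $L/N^2$. For independent valuations they proved a bound for two agents and the share 99.5%. In the range of our main result, we raise the correlated exponent to $(2-o(1))L/N$. We also show that the exponent $L/N^2$ holds for independent agents when $N^2\le L/(4\log L)$. For the share $3/(2N)$ this last exponent is correct up to a factor $O(\log N)$. So the stronger bound really does depend on correlation.

Sections 2 and 3 describe the model. Section 4 constructs the partitions, and Section 5 derives the lower bound. Section 6 gives the matching auction. Section 7 treats independent valuations, and Section 8 lists what remains open.

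## 2 Setup

There are $N\ge2$ agents and a set of $L$ items, which we also denote by $L$. Agent $i$ privately knows a nondecreasing valuation

$$u^i:2^L\to\{0,1/R,\dots,1\},\qquad u^i(\emptyset)=0 .$$

A *state* is a profile $u=(u^1,\dots,u^N)$. An *allocation* is a list of disjoint bundles $(S_1,\dots,S_N)$, and its *surplus* is $\sum_i u^i(S_i)$. The maximum surplus is $\mathrm{OPT}(u)$. An allocation *achieves the factor* $c\geq 1$ if its surplus is at least $\mathrm{OPT}(u)/c$.

All our lower bounds use only the values 0 and 1, so they hold for every $R$. With such valuations, we call an agent *satisfied* if his bundle has value 1.

Logarithms are binary unless written $\ln$. We put

$$\ell=\lceil\log L\rceil,\qquad Q(L)=\sqrt L\;2^{-(\log L)^{2/3}} .$$

"Large $L$" always means that $L$ exceeds an absolute constant.

## 3 The Communication Problem

### 3.1 Protocols

A *deterministic protocol* is a binary tree. At each internal node, a designated agent broadcasts a bit that depends on his valuation. Each leaf names an allocation. The cost is the depth of the tree.

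A *randomized protocol* is a probability distribution over deterministic protocols. It achieves the factor $c$ if it does so with probability at least $2/3$ in every state.

A *nondeterministic protocol* has a set $M$ of messages, each naming an allocation. Each agent accepts or rejects a message according to his own valuation. In every state some message must be accepted by all agents, and every such message must name an allocation that achieves the factor $c$. The cost is $\log|M|$. Deterministic protocols are a special case, with the leaves as messages.

### 3.2 Results taken from the literature

Apart from the minimax theorem and standard facts about concentration and information, we use the following two results.

**Fact 1** (Gronemeier (2009), Jayram (2009)). *Each of $q\geq2$ parties holds a subset of a $t$-element set. It is promised that the subsets either are pairwise disjoint, or have one common element and are otherwise disjoint. A randomized broadcast protocol that distinguishes the two cases with error at most $1/3$ communicates $\Omega(t/q)$ bits.*

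We apply this with public coins. By Newman's theorem (see Kushilevitz and Nisan (1997)), these save at most $O(\log(tq))$ bits, which will be negligible.

**Fact 2** (skew Bollobás inequality; Frankl (1982)). *Let $A_1,\dots,A_r$ be sets of size $p$ and $B_1,\dots,B_r$ sets of size at most $p'$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $r\le\binom{p+p'}{p}$.*

## 4 The Basic Construction

Fix $q\ge2$. A *labeling* assigns to each item a label in $\mathbb Z_q$. It can be read as a partition of the items among $q$ agents.

**Definition 1.** *A family of labelings is* crossing *if, for any two distinct members $x,x'$ and any labels $i\ne j$, some item has label $i$ in $x$ and label $j$ in $x'$.*

To see where the rate $2/q$ comes from, consider labelings of $n$ items that use every label equally often, and fix one pair $i\neq j$. Suppose two distinct such labelings agree on the positions of all other labels. Then some item changes from $i$ to $j$, and another changes from $j$ to $i$. There are about $2^{2n/q}$ labelings that agree in this way. The task is to serve all pairs of labels at once without lowering this rate.

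We serve together all pairs with the same sum. The following definition records what is needed of a small block of items.

**Definition 2.** *A* block system *on $n$ items consists of a finite set $\Sigma$ of* patterns, *each specifying a labeling of the $n$ items, and maps $\pi_s:\Sigma\to\mathbb Z_m$ for $s\in\mathbb Z_q$, with the following property. If $\omega\ne\omega'$ and $\pi_s(\omega)=\pi_s(\omega')$, then for all $i\ne j$ with $i+j=s$, some item has label $i$ in $\omega$ and label $j$ in $\omega'$.*

### 4.1 Joining Blocks

We place copies of a block on a grid and impose about one equation in $\mathbb Z_m$ per copy. The point of the next lemma is that the same equations serve all $q$ values of $s$.

**Lemma 1.** *Suppose a block system is given. Let $d\ge3$ and $\lambda,a\ge1$ be integers with $\lambda^{d-2}\ge dq$. Then there is a crossing family on $a^dn$ items with at least $|\Sigma|^{a^d}/m^{(a+\lambda)^d}$ members.*

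**Proof.** The squared norm takes at most $d\lambda^2$ values on $\{0,\dots,\lambda-1\}^d$. Hence this set contains $q$ distinct points $g_s$, $s\in\mathbb Z_q$, of equal norm. They satisfy

$$\langle g_{s'},g_s\rangle<\langle g_s,g_s\rangle\qquad\text{for } s'\ne s. \tag{1}$$

Place a block of $n$ items at each point of $G=\{0,\dots,a-1\}^d$. An array $\omega=(\omega_y)_{y\in G}\in\Sigma^G$ labels all $a^dn$ items. For $z\in\mathbb Z^d$, define the checksum

$$\chi_z(\omega)=\sum_{s:\;z+g_s\in G}\pi_s(\omega_{z+g_s})\ \in\mathbb Z_m .$$

The sum is empty for all but at most $(a+\lambda)^d$ points $z$. So some set of at least $|\Sigma|^{a^d}/m^{(a+\lambda)^d}$ arrays has all its checksums in common.

Take distinct arrays $\omega,\omega'$ in this set and labels $i\ne j$. Put $s=i+j$. Among the points of $G$ where the arrays differ, let $y$ minimize $\langle y,g_s\rangle$, and put $z=y-g_s$. For $s'\ne s$, inequality (1) gives

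$$\langle z+g_{s'},g_s\rangle<\langle y,g_s\rangle .$$

Thus the arrays agree at $z+g_{s'}$ whenever this point lies in $G$. Cancelling these terms in $\chi_z(\omega)=\chi_z(\omega')$ leaves $\pi_s(\omega_y)=\pi_s(\omega'_y)$.

Since $\omega_y\ne\omega'_y$, some item in block $y$ has label $i$ in $\omega$ and label $j$ in $\omega'$. In particular, distinct arrays in the set give distinct labelings, and these labelings form a crossing family. ■

### 4.2 An Economical Block

Lemma 1 yields $\log(|\Sigma|/m)$ bits per block, less a boundary loss proportional to $\log m$. If we took all balanced labelings as patterns, $\log m$ would exceed the gain by a factor of order $q\log q$, and the grid would have to be too large. We need a much smaller set of patterns that retains the rate $2/q$.

**Lemma 2.** *Let $L$ be large and $2\le q\le\sqrt L$. There is a block system on $n=bq$ items, for some real $b$ with $\ell^6\le b\le\ell^{16}$, such that*

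$$\log(|\Sigma|/m)\ge2b(1-1/\ell)\qquad\text{and}\qquad\log m\le\ell^{17}.$$

**Proof.** Put $\eta=\ell^{-2}$ and $T=\ell^{16}$. Note that $2q\le2^\ell$.

*Step 1: a set that overlaps little with its translates.* We find $H\subseteq\mathbb Z_q$ with

$$|H|\ge q/\ell^{10},\qquad |H\cap(H+\delta)|\le\eta|H|\quad\text{for all }\delta\ne0. \tag{2}$$

If $q\le\ell^{10}$, take $H=\{0\}$. Otherwise include each element independently with probability $p=\eta/4$. For $\delta\ne0$, the overlap $|H\cap(H+\delta)|$ has mean $p^2q$, and one element changes it by at most 2. By the bounded-differences inequality, each of the $q$ events

$$|H|<pq/2,\qquad |H\cap(H+\delta)|>2p^2q\quad(\delta\neq0)$$

has probability at most $e^{-p^4q/2}\le e^{-\ell^2/512}$. Since $q\le2^\ell$, some $H$ avoids all of them, and it satisfies (2).

*Step 2: the patterns.* The items of the block are the pairs $(r,h)$ with $1\le r\le T$ and $h\in H$. We call $r$ the *row* of the item. Thus $n=T|H|$, and $b=T|H|/q$ lies in $[\ell^6,\ell^{16}]$.

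A sequence $\omega=(\sigma_r,v_r)_{r\le T}\in(\{\pm1\}\times\mathbb Z_q)^T$ gives item $(r,h)$ the label $\sigma_rh+v_r$. Let $C_i(\omega)$ be the set of rows in which label $i$ occurs. Let $\Sigma$ consist of the sequences for which

$$\big||C_i(\omega)|-b\big|\le\eta b\ \text{ for all }i,\qquad |C_i(\omega)\cup C_j(\omega)|\ge(2-2\eta)b\ \text{ for all }i\ne j. \tag{3}$$

For a uniformly random sequence, $|C_i|$ is binomial with mean $b$. By (2), $|C_i\cup C_j|$ is binomial with mean between $(2-\eta)b$ and $2b$. By the Chernoff bound, each of the at most $q^2$ conditions in (3) fails with probability at most $2e^{-\eta^2b/6}\le2e^{-\ell^2/6}$. Hence

$$|\Sigma|\ge(2q)^T/2 .$$

*Step 3: the maps.* Fix $s$. For a set $D$ of rows, obtain $\omega^D$ from $\omega$ by replacing $(\sigma_r,v_r)$ with $(-\sigma_r,s-v_r)$ for each $r\in D$. In these rows, every label $i$ becomes $s-i$. These operations divide the $(2q)^T$ sequences into $q^T$ orbits of size $2^T$.

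Say that distinct $\omega,\omega'\in\Sigma$ in the same orbit *conflict* if, for some $i\ne j$ with $i+j=s$, no item has label $i$ in $\omega$ and label $j$ in $\omega'$. This relation is symmetric, because $i$ and $j$ can be exchanged.

Fix $\omega\in\Sigma$ and one such ordered pair $(i,j)$, and write $C_i=C_i(\omega)$ and $C_j=C_j(\omega)$. Suppose that $\omega^D\in\Sigma$ conflicts with $\omega$ through this pair. Then $D\cap C_i=\emptyset$, since otherwise some label $i$ would become $j$. Therefore $C_i(\omega^D)$ is the disjoint union of $C_i$ and $D\cap C_j$. Applying (3) to both patterns gives $|D\cap C_j|\le2\eta b$.

There are at most $(T+1)^{2\eta b}$ choices for $D\cap C_j$. By (3), there are at most $2^{T-(2-2\eta)b}$ choices for the part of $D$ outside $C_i\cup C_j$. So the number of such sets $D$ is at most

$$\Delta=2^{T-(2-2\eta)b}\,(T+1)^{2\eta b}.$$

Note that $\Delta\ge1$, because (3) implies $T\geq(2-2\eta)b$.

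There are at most $q$ ordered pairs with sum $s$, so the conflict graph has maximum degree at most $q\Delta$. Color it properly with $\lfloor q\Delta\rfloor+1$ colors. Let $\pi_s(\omega)$ encode the orbit and the color of $\omega$ as an element of $\mathbb Z_m$, where

$$m=q^T(\lfloor q\Delta\rfloor+1)\le2q^{T+1}\Delta .$$

Distinct patterns with the same value of $\pi_s$ lie in one orbit and do not conflict, as Definition 2 requires. Moreover, for large $L$,

$$\log(|\Sigma|/m)\ge2b-2\eta b\,\big(1+\log(T+1)\big)-\log(4q)\ge2b(1-1/\ell).$$

Finally, $\log m\le\log|\Sigma|\le T\log(2q)\le\ell^{17}$. ■

### 4.3 The Size of the Family

Combining the two lemmas gives

**Proposition 1.** *Let $L$ be large and $2\le q\le Q(L)$. There is a crossing family of $t$ labelings of $L$ items with*

$$\log t\ge(1-3/\ell)\,\frac{2L}{q}.$$

**Proof.** Take the block system of Lemma 2, and put

$$d=\lceil\sqrt\ell\,\rceil,\qquad\lambda=\lceil(dq)^{1/(d-2)}\rceil,\qquad a=\lfloor(L/n)^{1/d}\rfloor .$$

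We have $\lambda^d\le2^d(dq)^{1+2/(d-2)}\le q\,2^{O(\sqrt\ell)}$ and $n\le\ell^{16}q$. Since $q\le Q(L)$, it follows that

$$n(\lambda\ell^{13})^d\le q^2\,2^{O(\sqrt\ell\log\ell)}\le L .$$

Therefore $a\ge\lambda\ell^{13}$. As $d\le\ell$, this implies $(1+\lambda/a)^d-1\le2\ell^{-12}$.

Apply Lemma 1, and give label 0 to the $L-a^dn$ unused items. Then

$$
\begin{aligned}
\log t&\ge a^d\Big[\log(|\Sigma|/m)-\big((1+\lambda/a)^d-1\big)\log m\Big]\\
&\ge a^d\big[2b(1-1/\ell)-2\ell^5\big]\\
&\ge 2b\,a^d(1-2/\ell),
\end{aligned}
$$

where the last step uses $b\ge\ell^6$. Also,

$$a^d\ge\frac Ln\Big(\frac a{a+1}\Big)^d\ge\frac Ln(1-1/\ell).$$

Since $b/n=1/q$, the proposition follows. ■

## 5 Application to Approximate Efficiency

We now insert this family into the reduction of Nisan (2002). The counting argument in part (a) below is the standard one for multiparty disjointness, and appears in that paper. Part (b) follows the minimax argument of Nisan and Segal (2002, Proposition 2).

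**Theorem 1.** *Let $L$ be large and $2\le q\le\min\{N,Q(L)\}$. Put*

$$\Lambda=2^{(1-4/\ell)\,2L/q}.$$

*(a) For any $c<q$, every deterministic, nondeterministic or randomized protocol that achieves the factor $c$ communicates at least $\Lambda$ bits.*

*(b) There is a distribution over states with $\mathrm{OPT}(u)=q$ under which every deterministic or randomized protocol with expected surplus at least $1+1/L$ communicates at least $\Lambda$ bits in expectation.*

*Both statements hold for valuations with values in $\{0,1\}$.*

**Proof.** Let $\mathcal C$ be the family of Proposition 1, and let $t=|\mathcal C|$. Since $2L/q\ge2\sqrt L$, for large $L$ we have

$$t\ge2^{\sqrt L}\qquad\text{and}\qquad t/L^5\ge\Lambda .$$

Index $q$ of the agents by $\mathbb Z_q$, and give the others zero valuations. Agent $i\in\mathbb Z_q$ holds a set $X_i\subseteq\mathcal C$. He values a bundle at 1 if it contains $x^{-1}(i)$ for some $x\in X_i$, and at 0 otherwise. This is a valuation, since the crossing property makes each $x^{-1}(i)$ nonempty.

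If the sets $X_i$ have a common element $x$, allocating according to $x$ gives surplus $q$. We call such a state *intersecting*. If the sets are pairwise disjoint, no allocation has surplus above 1. Indeed, two satisfied agents $i\ne j$ would hold $x^{-1}(i)$ and $(x')^{-1}(j)$ for some $x\ne x'$, and these two sets meet.

*Nondeterministic and deterministic protocols.* Consider the $q^t$ profiles $(X_i)$ that partition $\mathcal C$. For each, choose an accepted message, and record which agent, if any, is satisfied by its allocation. This divides the profiles into at most $(q+1)|M|$ classes.

Fix a class and a labeling $x$. Suppose that each agent $i$ holds $x$ in some profile of the class. Form a new state by taking each agent's set from such a profile. Every agent still accepts the message, and each agent's value for its allocation is the recorded one. The surplus is therefore at most 1. But the new state is intersecting and $q/c>1$, a contradiction.

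So, within a class, each $x$ is never held by some agent. A class thus has at most $(q-1)^t$ profiles. Hence

$$(q+1)|M|\ge\big(q/(q-1)\big)^t\ge2^{t/q},$$

and $\log|M|\ge t/q-\log(q+1)\ge\Lambda$.

*Part (b).* Suppose the claim fails. Then for every distribution over intersecting states, some protocol has expected surplus at least $1+1/L$ and expected length at most $t/L^5$. It satisfies at least two agents with probability at least $1/(Lq)\ge L^{-2}$.

Cut this protocol off after $2t/L^3$ bits. By Markov's inequality, the probability remains at least $1/(2L^2)$, and we can fix the coins so as to preserve it. The minimax theorem now gives a single randomized protocol, of length at most $2t/L^3$, that satisfies two agents with probability at least $1/(2L^2)$ in every intersecting state.

Run it $4L^2$ times independently. After each run, let each of the $q$ agents say whether he is satisfied. In an intersecting state, some run satisfies two agents with probability at least $1-e^{-2}$. With pairwise disjoint sets, no run does. This solves the problem of Fact 1 with $8t/L+4L^2q$ bits. As $q\le\sqrt L$ and $t\geq 2^{\sqrt L}$, that is $o(t/q)$, a contradiction.

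*Randomized protocols.* In an intersecting state, achieving a factor $c<q$ means obtaining surplus at least 2. A protocol that does so with probability $2/3$ has expected surplus at least $4/3$, so part (b) applies. ■

Part (b) also covers protocols that guarantee the factor $c$ only in expectation, provided $q/c\ge1+1/L$. With $q=N$, it says that any fixed improvement on the share $1/N$ of expected surplus takes $2^{(2-o(1))L/N}$ bits.

## 6 A Sealed-Bid Auction Using Representative Families

The matching protocol rests on two observations. A good approximation can be obtained either by serving one agent or by allocating few items in total. And when few items are allocated in total, an agent can omit most of his small bundles without any loss.

**Theorem 2.** *Let $c\ge1$ and $q=\lfloor c\rfloor+1$. For all $L$, $N$ and $R$, there is a deterministic sealed-bid auction that achieves the factor $c$ with*

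$$O\big(N(L+\log R)\,2^{2L/q}\big)$$

*bits. With Vickrey–Clarke–Groves payments, following the protocol is a dominant strategy for agents with quasilinear utility.*

**Proof.** Put $k=\lfloor2L/q\rfloor$. Call an allocation *simple* if it gives all items to one agent, or allocates at most $k$ items in total.

*Simple allocations suffice.* Start with an efficient allocation, and put each agent in a group of his own. While there are at least $q$ groups, merge the two that hold the fewest items. Together they hold at most $2L/q$ items, and hence at most $k$.

At the end there are at most $q-1$ groups. Each is a single agent or holds at most $k$ items. One of them contributes at least $\mathrm{OPT}(u)/(q-1)\geq \mathrm{OPT}(u)/c$. By monotonicity, some simple allocation has at least this surplus.

*The bids.* Each agent bids his value for the whole set $L$. In addition, for each $p=0,\dots,k$, he examines the bundles of size $p$ in order of nonincreasing value. He keeps a bundle $S$ if some set $Y$ of at most $k-p$ items is disjoint from $S$ and meets every bundle of size $p$ kept earlier. He bids his value for every bundle kept.

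The kept bundles of size $p$, with their sets $Y$, satisfy the hypothesis of Fact 2. So there are at most $\binom kp$ of them, and the agent submits at most $2^k+1$ bids in all. Each bid takes $O(L+\log R)$ bits.

The bids have the following exchange property. Let $S$ and $Y$ be disjoint, with $|S|+|Y|\le k$. Then some kept bundle of size $|S|$ is disjoint from $Y$ and is worth at least as much as $S$. Indeed, either $S$ was kept, or it was rejected, in which case $Y$ misses a bundle of that size kept earlier.

*The outcome.* The auctioneer maximizes the total of the accepted bids over simple allocations in which each agent receives a bundle he bid on, or nothing.

Take any allocation of at most $k$ items. Apply the exchange property to one agent at a time, with $Y$ the union of the other agents' current bundles. This replaces every bundle by a kept one without lowering the surplus. The auctioneer's choice is therefore optimal among all simple allocations.

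*Incentives.* Charge agent $i$ the best total the others' bids could reach without him, minus the total of their accepted bids. Fix arbitrary bids of the others. Up to a constant, agent $i$'s payoff is his true value plus the others' accepted bids. By the exchange property, the maximum of this sum over simple allocations consistent with the others' bids is attained at a bundle on which the protocol tells him to bid. If he follows the protocol, the auctioneer attains that maximum. ■

Theorem 2 concerns communication only. We make no claim that the bids can be computed quickly.

Taking $q=\lfloor c\rfloor+1$ in Theorem 1, we obtain our main result.

**Corollary 1.** *Let $L\to\infty$, with $N$ and $\log R$ bounded by a fixed polynomial in $L$. Let $1\le c<N$ and $\lfloor c\rfloor+1\le Q(L)$. The deterministic, randomized and nondeterministic communication complexities of achieving the factor $c$ are all*

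$$2^{(2+O(1/\log L))\,L/(\lfloor c\rfloor+1)},$$

*uniformly in $c$. The same bound is attained by a sealed-bid auction with dominant strategies.*

## 7 Average-Case Approximation with Independent Valuations

The distribution in Theorem 1(b) may correlate the agents' valuations. In this section the valuations are independent, and the protocol may depend on their distributions. We ask how much communication it takes to improve on the share $1/N$ obtained by the bundled auction.

### 7.1 A Lower Bound

Nisan and Segal (2002, Proposition 3) treat two agents by a reduction from the disjointness bound of Babai, Frankl and Simon (1986). We give every pair of agents a separate instance of a similar problem. The instances are dense enough that all agents can almost always be satisfied together, yet it is hard to solve even one of them.

**Theorem 3.** *Let $L$ be large, $N\ge2$ and $N^2\le L/(4\log L)$. There are independent distributions of $\{0,1\}$-valued valuations with*

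$$\mathbb E[\mathrm{OPT}(u)]\ge N(1-L^{-2})$$

*under which every deterministic or randomized protocol with expected surplus at least $1+1/L$ communicates at least $2^{L/N^2}/L^3$ bits in expectation.*

**Proof.** *The distribution.* Give each unordered pair of agents its own block of $B=\lfloor L/\binom N2\rfloor$ items. Each block has $J=\binom B{\lfloor B/2\rfloor}$ subsets of size $\lfloor B/2\rfloor$, which we call *halves*. Put

$$p=\sqrt{3\ln L/J},\qquad\theta=e^2p .$$

Since $B\ge2L/N^2-1$ and $J\ge2^B/(B+1)$, for large $L$ we have

$$\theta\le L\,2^{-L/N^2}\le L^{-3}. \tag{4}$$

For each $j\ne i$, agent $i$ draws a family $F_{ij}$ of halves of the block of $\{i,j\}$. Each half is included with probability $p$, and all draws are independent. He values a bundle at 1 if it contains

- a member of $F_{ij}$, for every $j>i$, and
- the complement, within the block, of a member of $F_{ij}$, for every $j<i$.

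Otherwise he values it at 0.

If $F_{ij}\cap F_{ji}\ne\emptyset$ for all pairs, all agents can be satisfied. This fails with probability at most $N^2e^{-p^2J}\le L^{-2}$, which gives the bound on $\mathbb E[\mathrm{OPT}(u)]$.

Conversely, suppose an allocation satisfies agents $i<j$. The part of their block given to $i$ contains a member of $F_{ij}$ and is contained in a member of $F_{ji}$. All halves have the same size, so this part lies in $F_{ij}\cap F_{ji}$.

*The communication.* We claim that for a protocol of expected length $C$,

$$\Pr[\text{at least two agents are satisfied}]\le N^2\theta^2+\theta C. \tag{5}$$

By averaging over the coins, it suffices to consider deterministic protocols. Let $\Pi$ be the transcript. Conditional on reaching any node, the draws of different agents are independent. Each transmitted bit changes the conditional distribution of the speaker's draws only.

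Fix $i<j$ and a half $A$ of their block. Let $\xi$ and $\xi'$ be the indicators of $A\in F_{ij}$ and $A\in F_{ji}$. At each node, let $\alpha$ and $\beta$ be their conditional means. Both equal $p<\theta$ at the root. Call $(i,j,A)$ *flagged* if the protocol reaches a node with $\max\{\alpha,\beta\}\ge\theta$. Let $\nu$ be the first such node, or the final leaf if there is none.

At a first flagging node, only one of $\alpha,\beta$ has just changed, so the other is still below $\theta$. Hence

$$\Pr[\text{flagged},\ \xi=\xi'=1]\le\theta\;\mathbb E\big[\alpha_\nu\mathbf 1\{\alpha_\nu\ge\theta\}+\beta_\nu\mathbf 1\{\beta_\nu\ge\theta\}\big].$$

For $\alpha\ge e^2p$, the relative entropy of Bernoulli($\alpha$) from Bernoulli($p$) is at least $\alpha\ln(\alpha/p)-\alpha\ge\alpha$ nats, and so at least $\alpha$ bits. The right-hand side is therefore at most

$$\theta\,[I(\xi;\nu)+I(\xi';\nu)]\le\theta\,[I(\xi;\Pi)+I(\xi';\Pi)],$$

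where $I$ denotes mutual information.

Now sum over all triples $(i,j,A)$. The indicators are mutually independent, so their informations with $\Pi$ add up to at most the entropy of $\Pi$. Transcripts are prefix-free, so this entropy is at most $C$. Thus the probability that some flagged half lies in both of its families is at most $\theta C$.

Finally, for each pair $i<j$, the leaf determines the part of their block that is given to $i$. If this part is an unflagged half, its conditional probability of lying in both families is less than $\theta^2$. Summing over the pairs proves (5).

An expected surplus of $1+1/L$ makes the left-hand side of (5) at least $1/(LN)$. By (4), $N^2\theta^2\le1/(2LN)$. Hence

$$C\ge\frac1{2LN\theta}\ge\frac{2^{L/N^2}}{L^3}.\qquad■$$

In particular, for two independent agents, exponential communication is needed for every fixed share above $1/2$.

### 7.2 An Upper Bound

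An agent's efficient bundle typically has about $L/N$ items, so it can be described in about $(L/N)\log N$ bits. When the other agents are independent, such a description says little about most of them individually. This suggests letting an agent guess his bundle from his own valuation, and checking each guess against one partner at a time.

**Theorem 4.** *For all $L$, $R$ and $N\ge2$, and any independent distributions of the valuations, there is a deterministic protocol with expected surplus at least $\frac3{2N}\mathbb E[\mathrm{OPT}(u)]$ that communicates at most*

$$O\big(N^4(L+\log R)\big)\cdot2^{O(L\log N/N^2)}$$

*bits.*

**Proof.** If $N<100$, use Theorem 2 with $c=1$. So assume $N\ge100$, and put $\epsilon=1/40$.

Fix an efficient allocation $(E_1,\dots,E_N)$ as a function of the state. Write $w_i=u^i(E_i)$ and $W=\sum_iw_i$. Let $\mathcal S$ be the collection of bundles with at most $L/(\epsilon N)$ items. Fewer than $\epsilon N$ agents have $E_i\notin\mathcal S$. The usual bound on binomial sums gives $\log|\mathcal S|\le L\log N/(\epsilon N)$. Define $\delta$ and $K$ by

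$$\sqrt\delta=\frac{\epsilon}{2eN}\,|\mathcal S|^{-1/(\epsilon N)},\qquad K=\lceil3/\delta\rceil=O(N^2)\,2^{O(L\log N/N^2)} .$$

*The protocol.* Each agent $i$ announces $u^i(L)$. He also draws $K$ independent bundles from the conditional law $\mu_i$ of $E_i$ given $u^i$, and announces them with their values. Every other agent then announces his value for the complement of each of these bundles.

The auctioneer picks the best of the following allocations: all items go to one agent, or a drawn bundle goes to the agent who drew it and its complement goes to another agent. This takes $O(N^2K(L+\log R))$ bits. The coins can be fixed at the end without lowering the expected surplus.

*Rare bundles.* For $j\ne i$, put $f_{ij}(S)=u^i(S)+u^j(L\setminus S)$. By monotonicity, $f_{ij}(E_i)\ge w_i+w_j$. Call a bundle $S$ *rare for* $(i,j)$ if

$$\Pr_{S'\sim\mu_i}\big[f_{ij}(S')\ge f_{ij}(S)\big]<\delta .$$

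This depends only on $S$, $u^i$ and $u^j$. For fixed $u^i$ and $u^j$, the rare bundles have total $\mu_i$-measure less than $\delta$, as one sees by considering the rare bundle with the smallest $f_{ij}$.

Say that agent $i$ *fails* if $E_i\in\mathcal S$ and $E_i$ is rare for $(i,j)$ for at least $\epsilon N$ agents $j$. We claim that

$$\Pr[i\text{ fails}\mid u^i]\le\epsilon/N. \tag{6}$$

Fix $u^i$. For a fixed bundle $S$, let $\rho(S)$ be the expected number of $j$ such that $S$ is rare for $(i,j)$. The $\mu_i$-average of $\rho$ is at most $N\delta$. Since $E_i$ has law $\mu_i$, Markov's inequality gives

$$\Pr[\rho(E_i)>N\sqrt\delta\mid u^i]\le\sqrt\delta\le\epsilon/(2N).$$

Now consider a fixed $S$ with $\rho(S)\le N\sqrt\delta$. The events that $S$ is rare for $(i,j)$ are independent across $j$, because the valuations are. By the Chernoff bound, at least $\epsilon N$ of them occur with probability at most $(e\sqrt\delta/\epsilon)^{\epsilon N}$. A union bound over such $S\in\mathcal S$ gives at most

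$$|\mathcal S|\,(e\sqrt\delta/\epsilon)^{\epsilon N}=(2N)^{-\epsilon N}\le\epsilon/(2N).$$

This proves (6).

Let $W_0$ be the sum of $w_i$ over failing agents. Since $w_i\le u^i(L)\le W$, inequality (6) implies

$$\mathbb E[W_0]\le\frac\epsilon N\sum_i\mathbb E[u^i(L)]\le\epsilon\,\mathbb E[W].$$

*The surplus.* In a given state, let $V$ be the largest of the numbers $w_i$ and of the sums $w_i+w_j$ for which $j\neq i$ and $E_i$ is not rare for $(i,j)$. The protocol obtains surplus at least $V$ with probability at least $1-(1-\delta)^K\ge0.95$.

Call agent $i$ *usable* if $E_i\in\mathcal S$ and he does not fail. If there are usable agents, let $i$ be one with the largest $w_i$. Every usable $j\ne i$ such that $E_i$ is not rare for $(i,j)$ has $2w_j\le w_i+w_j\le V$. At most $2\epsilon N+1$ other agents do not fail, and each contributes at most $V$. Therefore

$$W-W_0\le(N/2+2\epsilon N+1)\,V\le0.56\,NV .$$

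The same inequality holds if no agent is usable. The expected surplus is thus at least

$$\frac{0.95\,(1-\epsilon)}{0.56\,N}\,\mathbb E[W]\ge\frac{3}{2N}\,\mathbb E[W].\qquad■$$

We can now compare the two settings at the same share, $3/(2N)$. Suppose that $L$ is large, $N\le Q(L)$, and $\log R$ is polynomial in $L$. For the hardest correlated distribution, Theorems 1 and 2 show that the logarithm of the required communication is $\Theta(L/N)$. For the hardest independent distribution, Theorems 3 and 4 place it between $\Omega(L/N^2)$ and $O(L\log N/N^2)$.

## 8 Conclusion

For unrestricted valuations and factors $c<N$ up to $\sqrt L\,2^{-(\log L)^{2/3}}-1$, the exponent of the communication burden is asymptotically $2L/(\lfloor c\rfloor+1)$. Interaction, randomization and an omniscient auctioneer do not lower its leading term, and dominant-strategy incentives do not raise it.

Several questions remain. We have not determined how the exponent falls from above $\sqrt L$ to $O(\log L)$ as $c$ passes from $Q(L)$ to order $\sqrt L$. For independent valuations there is a gap of a factor $O(\log N)$ in the exponent, and our upper bound treats only a small constant multiple of the share $1/N$. Finally, our bounds do not identify the lower-order factors. In particular, they do not settle the question of Nisan and Segal (2002) about how the cost of exact efficiency grows with the number of agents.
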